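# A Short Proof of the Super-Polynomial Lower Bound for Locally Optimizing Strategy Improvement

Claude

*Autonomous unpublished manuscript*

## Abstract

*Friedmann showed that the strategy improvement algorithm of Vöge and Jurdziński, run with the locally optimizing policy, can take exponentially many iterations on parity games with linearly many nodes and quadratically many edges. This paper gives a short, complete proof using a new family of games. They implement a binary counter without a deceleration lane, and every increment takes two iterations. The $n$-th game has $5n+2$ nodes and $2n^2+8n+1$ edges. From Friedmann's best-reward initial strategy, the algorithm takes exactly $2^{n+1}-2$ iterations on it.*

## 1. Introduction

In a parity game, two players move a token forever through a directed graph whose nodes carry priorities. The highest priority seen infinitely often decides the winner. Such games underlie model checking for the modal $\mu$-calculus and much of the theory of tree automata.

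The algorithm of Vöge and Jurdziński [7] solves them by repeatedly improving a strategy of one player. Under its standard *locally optimizing policy*, all nodes of that player switch to their best successors simultaneously. Friedmann [4] constructed games $\mathcal G_n$ with $14n+11$ nodes and $3n^2+28n+17$ edges on which this takes $13\cdot 2^n-9$ iterations.

His games simulate a binary counter whose timing is controlled by a *deceleration lane*. The lane delays each bit for a period that grows with the position of the bit, and it must be reset after every increment. A proof therefore has to follow the counter and the lane together through rounds of varying length. Friedmann's journal paper [5] uses simpler bits, and also covers games of linear size and Schewe's globally optimizing policy [6]. It retains the lane, as do Fearnley's adaptation to Markov decision processes [2] and the PSPACE-hardness proof of Fearnley and Savani [3]. Recently, Zhong and Ye [8] gave a counter that detects carries with auxiliary states and takes five iterations per increment. It is built for deterministic discounted Markov decision processes and uses over a hundred states per bit.

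We prove the lower bound of [4] without the lane. The sink, the counter, the cycle that stores a bit and the method of clearing lower bits are Friedmann's [4, 5]. The new part is the timing: a single *decoy* node delays the unset bits, and one *carry node* per bit releases that bit when all lower bits are set. The run then has only two kinds of steps, and one list of node values verifies both. Our games achieve Friedmann's iteration count with fewer nodes, fewer edges and smaller priorities (Corollary 7). We treat the locally optimizing policy only.

Sections 2 and 3 fix the notation for games and for the algorithm. Section 4 explains the structures informally. Section 5 contains the construction and the whole proof.

## 2. Parity Games

A *parity game* $G=(V,V_0,V_1,E,\Omega)$ consists of a finite directed graph $(V,E)$ in which every node has a successor, a partition of $V$ into the nodes $V_0$ of player 0 and $V_1$ of player 1, and an injective *priority function* $\Omega:V\to\mathbb N$. Its size is $|G|:=|E|$. The owner of the current node chooses the next one. Player 0 wins a play iff the highest priority occurring infinitely often is even.

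A *strategy* $\sigma$ of player 0 picks a successor $\sigma(v)$ of every $v\in V_0$. The graph $G|_\sigma$ is obtained by deleting all other edges that start in $V_0$.

## 3. Strategy Improvement

We use the algorithm of [7] with the initial strategy of [4]. The *reward* of a node $v$ is $\Omega(v)$ if $\Omega(v)$ is even, and $-\Omega(v)$ otherwise. For distinct $M,N\subseteq V$, put $M\prec N$ if the node of highest priority in $M\triangle N$ has even priority and lies in $N$, or has odd priority and lies in $M$.

A *dominating cycle node* of $G|_\sigma$ is the node of highest priority on some simple cycle of $G|_\sigma$. A simple path $v_0\dots v_l$ in $G|_\sigma$ that ends in such a node is assigned the triple

$$\bigl(v_l,\ \{v_i\mid \Omega(v_i)>\Omega(v_l)\},\ l\bigr).$$

Triples are ordered lexicographically: first by reward, then by $\prec$, then by length. Longer is better if $\Omega(v_l)$ is odd, and shorter is better otherwise. The *valuation* $\Xi_\sigma(v)$ is the least triple of such a path starting in $v$.

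The strategy $\sigma$ is *improvable* if some $v\in V_0$ has a successor with greater valuation than $\sigma(v)$. The locally optimizing policy produces the strategy $\mathcal I^{\rm loc}(\sigma)$ that sends every $v\in V_0$ to a successor of greatest valuation. Tie-breaking will play no role. The initial strategy $\iota_G$ sends every $v\in V_0$ to its successor of greatest reward.

**Algorithm 1** Strategy Iteration

1. $\sigma\leftarrow\iota_G$
2. **while** $\sigma$ is improvable **do** $\sigma\leftarrow\mathcal I^{\rm loc}(\sigma)$

In games with a sink [5], valuations can be read as shortest path distances by the standard use of signed powers as weights (see e.g. [1]). Order the polynomials in $\mathbb Z[X]$ by declaring those with positive leading coefficient to be positive. Give each node the *weight*

$$w(v):=(-X)^{\Omega(v)},$$

and give a set or path the total weight of its nodes. Write $x\sim y$ if $x$ and $y$ have the same leading term. Write $x\ll y$ if $y>0$ and $\deg x<\deg y$, where $\deg 0=-\infty$. In particular, $x\ll y$ implies $x<y$.

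Suppose that the least priority of $G$ is $1$, and that it belongs to a node $q$ whose only successor is $q$. Call $\sigma$ *admissible* if, in $G|_\sigma$, every node can reach $q$ and every simple cycle avoiding $q$ has even highest priority.

**Lemma 1.** *Let $\sigma$ be admissible, and let $\mathrm{val}(v)$ be the least weight of a simple path from $v$ to $q$ in $G|_\sigma$. Then $\mathrm{val}(u)<\mathrm{val}(v)$ implies $\Xi_\sigma(u)\prec\Xi_\sigma(v)$. Moreover, for $v\ne q$,*

$$\mathrm{val}(v)=w(v)+\min\{\mathrm{val}(u)\mid (v,u)\text{ is an edge of }G|_\sigma\}.\tag{1}$$

*Proof.* All dominating cycle nodes other than $q$ have even priority, so every valuation comes from a path to $q$. The second component of such a path is its node set without $q$, and this determines the third. Also, $M\prec N$ iff $w(M)<w(N)$, because the leading term of $w(N)-w(M)$ comes from the highest priority in $M\triangle N$. This proves the first claim. Cycles avoiding $q$ have positive weight, so (1) is the usual shortest path equation. □

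## 4. Critical Graphs

This section gives the intuition; the proof does not depend on it. Figure 1 shows the structures.

```
[f_i] ---> [e_i] ---> (h_i) ---> f_{i+1}, ..., f_n
            | ^
            v |
           (d_i) ---> f_0, ..., f_n, and for i > 0 also c, s_i

(c) ---> f_0, ..., f_n          [s_i] ---> e_0, ..., e_{i-1}
```

**Figure 1. A Bit, the Decoy and a Carry Node** (round nodes belong to player 0)

Bit $i$ is stored in one of Friedmann's *simple cycles*. It is *closed* if $d_i$ moves to $e_i$, and *open* otherwise. Closing it forces player 1 out through $h_i$, whose large even priority outweighs the large odd priority of the entry node $f_i$. While the bit is open, player 1 conceals this gain by moving from $e_i$ to $d_i$. Closing then looks like a tiny improvement, and any better offer postpones it.

The *decoy* $c$ moves to the best entry node and adds a small bonus. When a new entry node becomes the best one, the open bits are drawn to it, and so is $c$. In the next iteration the bonus draws the open bits to $c$. Thus a new best entry node in every second iteration keeps them from closing. The counter supplies these entry nodes itself.

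The *carry node* $s_i$ lets the lowest open bit escape. It belongs to player 1, so it is only as good as the worst of $e_0,\dots,e_{i-1}$. Once all lower bits are closed, it beats the decoy and all entry nodes. Then $d_i$ moves to $s_i$, finds no better outside offer, and closes. Bit 0 has no edge to the decoy and needs no carry node.

## 5. Super-Polynomial Lower Bound

For $n\ge1$, the game $\mathcal K_n$ is defined in Figure 2.

| Node | Range | Owner | Priority | Successors |
|---|---|---|---|---|
| $q$ | | 1 | $1$ | $q$ |
| $d_0$ | | 0 | $2$ | $e_0,\ f_0,\dots,f_n$ |
| $d_i$ | $0<i<n$ | 0 | $6i+2$ | $e_i,\ s_i,\ c,\ f_0,\dots,f_n$ |
| $e_i$ | $0\le i<n$ | 1 | $6i+4$ | $d_i,\ h_i$ |
| $s_i$ | $0<i<n$ | 1 | $6i$ | $e_0,\dots,e_{i-1}$ |
| $c$ | | 0 | $6n$ | $f_0,\dots,f_n$ |
| $f_i$ | $0\le i<n$ | 1 | $6n+2i+1$ | $e_i$ |
| $h_i$ | $0\le i<n$ | 0 | $6n+2i+2$ | $f_{i+1},\dots,f_n$ |
| $f_n$ | | 1 | $8n+2$ | $q$ |

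**Figure 2. The Game $\mathcal K_n$**

**Fact 2.** *The game $\mathcal K_n$ has $5n+2$ nodes and $2n^2+8n+1$ edges, and its highest priority is $8n+2$.*

As in [4], the sink $q$ has a self-loop. Subdividing the loop by a node of priority $0$ would change no valuation of the other nodes.

Put $C:=w(c)$, and for $0\le i<n$ put $F_i:=-w(f_i)$, $H_i:=w(h_i)$ and $\varepsilon_i:=w(d_i)+w(e_i)$. The priorities are chosen so that

$$0<w(d_i),\,w(e_i),\,w(s_i)\ \ll\ C\ \ll\ F_0\ll H_0\ll F_1\ll H_1\ll\dots\ll F_{n-1}\ll H_{n-1}.$$

Throughout, statements about $s_i$ apply only when $0<i<n$.

A *counter state* is a set $B\subseteq\{0,\dots,n\}$ containing $n$. It represents the number $\sum_{i\in B,\,i<n}2^i$, and it is *full* if $B=\{0,\dots,n\}$. For $-1\le i<n$ let

$$\nu_B(i):=\min\{j\in B\mid j>i\}.$$

If $B$ is not full, let $\mu_B$ be the least index missing from it. Adding one to the counter gives the state

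$$B^+:=\{\mu_B\}\cup\{j\in B\mid j>\mu_B\}.$$

A strategy $\sigma$ is *aligned with $B$* if $\sigma(c)=f_{\min B}$ and, for all $0\le i<n$,

$$\sigma(h_i)=f_{\nu_B(i)},\qquad \sigma(d_i)=e_i\ \text{ if } i\in B,\qquad \sigma(d_i)\in\{e_i,s_i,c,f_{\min B}\}\ \text{ if } i\notin B.$$

The run alternates between two kinds of aligned strategies. To define them, it suffices to give their choices at $d_i$ for $i\notin B$.

- The *counter strategy* $\sigma_B$ sends $d_i$ to $s_i$ if $i=\mu_B>0$, and to $f_{\min B}$ otherwise.
- A *transition strategy* for a non-full state $B$ closes bit $\mu_B$. For every other $i\notin B$, it sends $d_i$ to $c$ if $\mu_B=0$, and to either $c$ or $s_i$ if $\mu_B>0$.

Figure 3 illustrates the alternation.

| Step | Kind | Counter | $c$ | $d_2$ | $d_1$ | $d_0$ |
|---|---|---|---|---|---|---|
| 0 | counter | 000 | $f_3$ | $f_3$ | $f_3$ | $f_3$ |
| 1 | transition | 000 | $f_3$ | $c$ | $c$ | $e_0$ |
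| 2 | counter | 001 | $f_0$ | $f_0$ | $s_1$ | $e_0$ |
| 3 | transition | 001 | $f_0$ | $s_2$ | $e_1$ | $e_0$ |
| 4 | counter | 010 | $f_1$ | $f_1$ | $e_1$ | $f_1$ |
| 5 | transition | 010 | $f_1$ | $c$ | $e_1$ | $e_0$ |
| 6 | counter | 011 | $f_0$ | $s_2$ | $e_1$ | $e_0$ |
| 7 | transition | 011 | $f_0$ | $e_2$ | $e_1$ | $e_0$ |
| 8 | counter | 100 | $f_2$ | $e_2$ | $f_2$ | $f_2$ |

**Figure 3. The First Iterations on $\mathcal K_3$**

We first evaluate all aligned strategies at once.

**Lemma 3.** *Let $\sigma$ be aligned with $B$. Then $\sigma$ is admissible, and the relative values $\rho(v):=\mathrm{val}(v)-\mathrm{val}(f_{\min B})$ satisfy the following.*

- **(a)** *If $i\in B$ and $i<n$, then $\rho(e_i)\sim F_i$.*
- **(b)** *If $i\notin B$ is closed, then $\rho(e_i)\sim\rho(f_i)\sim H_i$.*
- **(c)** *$\rho(c)=C$, and $0<\rho(s_i)\ll F_1$ for all $0<i<n$.*
- **(d)** *If $i$ is open, then $\rho(e_i)=\varepsilon_i+\rho(\sigma(d_i))$ and $\rho(f_i)\sim-F_i$.*
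- **(e)** *Let $-1\le i<n$. Among the nodes $f_j$ such that $j>i$ and $j$ is open or in $B$, the node $f_{\nu_B(i)}$ has strictly the greatest value. In particular, all of them have $\rho(f_j)\le0$.*

*Proof.* List the nodes in the following order:

1. the nodes $f_i$ with $i\notin B$;
2. for $i=n-1,\dots,0$: the nodes $e_i,d_i$ if $i\notin B$, and then $s_i$;
3. the node $c$;
4. for $i=0,\dots,n-1$: the nodes $f_i,e_i,d_i$ if $i\in B$, and then $h_i$;
5. the nodes $f_n,q$.

Every edge of $G|_\sigma$ goes forward in this list, except the loop at $q$ and the edges $d_i\to e_i$ of closed bits. The only predecessor of $d_i$ is $e_i$. Hence the simple cycles avoiding $q$ are the closed cycles $d_ie_i$, whose priorities are even. Deleting all edges $e_i\to d_i$ destroys these cycles and leaves every node a successor, so every node can reach $q$. Thus $\sigma$ is admissible, and $\rho$ satisfies (1).

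If $i$ is closed, then $\rho(d_i)=w(d_i)+\rho(e_i)$. Since $\varepsilon_i>0$, the minimum in (1) for $e_i$ is not attained at $d_i$, and so

$$\rho(e_i)=w(e_i)+\rho(h_i).\tag{2}$$

For $j\in B$ with $j<n$ this gives $\rho(f_j)=W_j+\rho(f_{\nu_B(j)})$, where $W_j:=-F_j+w(e_j)+H_j\sim H_j$. Put $P_i:=\sum_{j\in B,\,j<i}W_j$, and note that $P_i\ll F_i$ for $i<n$. Starting from $\rho(f_{\min B})=0$, we obtain

$$\rho(f_i)=-P_i\quad(i\in B),\qquad\qquad \rho(h_i)=H_i-P_i\sim H_i\quad(i\notin B).\tag{3}$$

Since $\rho(e_i)=\rho(f_i)+F_i$, equations (2) and (3) give (a) and (b).

For (c), the equation $\rho(c)=C$ is immediate. We claim that $\rho(e_i)>0$ for all $i$. For closed bits this follows from (a) and (b). For open bits use induction on $i$. The induction hypothesis gives $\rho(s_i)>0$, so $\rho(\sigma(d_i))\ge0$. Thus both successors $d_i$ and $h_i$ of $e_i$ have positive value, and the claim follows. Next, (3) shows that $\rho(e_0)=F_0$ if $0\in B$, and $\rho(e_0)\le w(e_0)+H_0$ otherwise. Therefore

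$$0<\rho(s_i)\le w(s_i)+\rho(e_0)\ll F_1.$$

If $i$ is open, then $\sigma(d_i)\in\{s_i,c,f_{\min B}\}$, so $\rho(d_i)\ll F_i\ll\rho(h_i)$ by (c) and (3). The minimum in (1) for $e_i$ is therefore attained at $d_i$, which gives (d).

For (e), note that $\rho(f_{\nu_B(i)})=-P_{i+1}$. Every larger $j\in B$ has $P_j>P_{i+1}$. Every open $j>i$ has $\rho(f_j)\sim-F_j$, whereas $P_{i+1}\ll F_j$. The last assertion of (e) follows from the case $i=-1$. □

By Lemma 1, the policy sends each node of player 0 to a successor that maximizes $\rho$. Both steps of an increment can now be read off.

**Lemma 4.** *If $B$ is full, then $\sigma_B$ is not improvable. Otherwise $\sigma_B$ is improvable, and $\mathcal I^{\rm loc}(\sigma_B)$ is a transition strategy for $B$.*

*Proof.* Under $\sigma_B$, every bit outside $B$ is open. By (e), the nodes $c$ and $h_i$ keep their choices, and the best entry node is $f_{\min B}$, with value $0$. It remains to consider the nodes $d_i$.

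*Case $i\in B$.* By (a) and (c), the value $\rho(e_i)\sim F_i$ exceeds $0$, $\rho(c)$ and $\rho(s_i)$. The bit stays closed. If $B$ is full, this completes the proof.

*Case $i=\mu_B$.* The current choice of $d_i$ is its best successor other than $e_i$. For $i=0$, this holds because the choice is the best entry node. For $i>0$, the bits $0,\dots,i-1$ lie in $B$, so $\rho(s_i)\sim F_0\gg C$ by (a). By (d), the node $e_i$ is better than the current choice by $\varepsilon_i>0$. Hence $\sigma_B$ is improvable, and the bit closes.

*Case $i\notin B$ and $i>\mu_B$.* By (d), $\rho(e_i)=\varepsilon_i\ll C$, so $d_i$ moves to $c$ or $s_i$. If $\mu_B=0$, then

$$\rho(s_i)\le w(s_i)+\rho(e_0)=w(s_i)+\varepsilon_0\ll C,$$

so it moves to $c$. □

**Lemma 5.** *Every transition strategy $\tau$ for $B$ is improvable, and $\mathcal I^{\rm loc}(\tau)=\sigma_{B^+}$.*

*Proof.* Let $k:=\mu_B=\min B^+$. This is the only closed bit outside $B$. By (b) and (e), $\rho(f_k)\sim H_k$, while all other entry nodes have value at most $0$. So $c$ and the nodes $h_i$ with $i<k$ move to $f_k$. In particular, $\tau$ is improvable. The nodes $h_i$ with $i\ge k$ keep their choices by (e). All of this agrees with $\sigma_{B^+}$.

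Since $C\ll H_k$, each $d_i$ moves to one of $f_k$, $e_i$ and $s_i$.

*Case $i\in B^+$.* We have

$$\rho(e_i)>\rho(f_k).\tag{4}$$

Indeed, the difference is $F_k$ for $i=k$, and $\rho(e_i)\sim F_i\gg H_k$ for $i>k$. By (a), (b) and (c), the node $e_i$ also beats $s_i$. The bit stays closed.

*Case $i\notin B^+$ and $k>0$.* By (c), $\rho(s_i)\ll F_1\ll H_k$. If $i<k$, then $\rho(e_i)\sim F_i\ll H_k$ by (a). If $i>k$, then $i$ is open and $\rho(e_i)\ll F_1$ by (c) and (d). So $d_i$ moves to $f_k$. This agrees with $\sigma_{B^+}$, because $\mu_{B^+}=0$.

*Case $i\notin B^+$ and $k=0$.* All such bits have $\tau(d_i)=c$, so $\rho(e_i)=\varepsilon_i+C\ll H_0$ by (d). The choice is therefore between $f_0$ and $s_i$. Let $m:=\mu_{B^+}$, which is positive. If $i=m$, every successor of $s_i$ beats $f_0$ by (4), so $d_i$ moves to $s_i$. If $i>m$, then $\rho(s_i)\le w(s_i)+\rho(e_m)\ll H_0$, so $d_i$ moves to $f_0$. Both choices agree with $\sigma_{B^+}$. □

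**Theorem 6.** *Let $n\ge1$. Started from $\iota_{\mathcal K_n}$, strategy improvement with the locally optimizing policy takes exactly $2^{n+1}-2$ iterations on $\mathcal K_n$.*

*Proof.* Every node of player 0 has an edge to $f_n$, the node of greatest reward. Hence $\iota_{\mathcal K_n}=\sigma_{\{n\}}$, which represents zero. By Lemmas 4 and 5, the algorithm increments the counter $2^n-1$ times, using two iterations each time, and then stops. □

Since $|\mathcal K_n|=\mathcal O(n^2)$, the number of iterations is exponential in the number of nodes and super-polynomial in the size. Shifting the index recovers the bound of [4] with its constants.

**Corollary 7.** *For every $n\ge3$ there is a parity game with fewer than $14n+11$ nodes, fewer than $3n^2+28n+17$ edges and all priorities below $16n+16$ on which Algorithm 1 takes more than $13\cdot2^n-9$ iterations.*

*Proof.* The game $\mathcal K_{n+3}$ has $5n+17$ nodes, $2n^2+20n+43$ edges and highest priority $8n+26$. It requires $16\cdot2^n-2$ iterations. □

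## 6. Conclusion

Friedmann's deceleration lane has two tasks: it keeps open bits from closing, and it singles out the lowest of them. In $\mathcal K_n$, the counter's own progress performs the first task with the help of one decoy. Player 1 performs the second by taking a minimum over the lower bits. That minimum is part of evaluating a strategy, so it costs no iterations, however long the carry is. This is why two kinds of strategies describe the entire run.

The argument uses the fact that the locally optimizing policy judges an edge by the current valuation alone. We make no claim about Schewe's policy on $\mathcal K_n$, about random initial strategies, or about bounded out-degree. These variants are remarked on without proof in [4], and the first and last are treated in [5]. It would be interesting to know whether a counter of linear size admits an equally short analysis.

## References

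[1] Y. Disser, G. Loho, M. Maat, and N. Mosis. Lower bounds for ranking-based pivot rules. In *Proc. STACS*, 2026. arXiv:2512.16684.

[2] J. Fearnley. Exponential lower bounds for policy iteration. In *Proc. ICALP*, 2010. arXiv:1003.3418.

[3] J. Fearnley and R. Savani. The complexity of all-switches strategy improvement. *Logical Methods in Computer Science*, 14(4:9), 2018.

[4] O. Friedmann. A super-polynomial lower bound for the parity game strategy improvement algorithm as we know it. arXiv:0901.2731, 2009.

[5] O. Friedmann. An exponential lower bound for the latest deterministic strategy iteration algorithms. *Logical Methods in Computer Science*, 7(3), 2011. arXiv:1106.0778.

[6] S. Schewe. An optimal strategy improvement algorithm for solving parity and payoff games. In *Proc. CSL*, 2008.

[7] J. Vöge and M. Jurdziński. A discrete strategy improvement algorithm for solving parity games. In *Proc. CAV*, 2000.

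[8] H. Zhong and Y. Ye. Policy iteration is not polynomial for deterministic Markov decision processes: The price of algorithmic anarchy. arXiv:2609.40147, 2026.
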